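# The Cost of Forgetting in Asynchronous Resilient Leader-Follower Consensus with Anonymous Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** Certified propagation lets followers learn a reference value exactly although some leaders and followers are adversarial. When the reference changes, however, followers can go on certifying the old value to one another. Usevitch and Panagou prevent this by resetting all agents on a common clock. This paper determines the cost of doing without the clock. We consider deterministic anonymous agents that do not know the network size, links that may lose, delay and reorder messages, and messages made of a previously seen value and one of $k$ tags. The digraph is strongly $(2F+1)$-robust, its in-degrees are bounded by some $\Delta\ge 2F+2$, and the adversaries are $F$-local. Among algorithms that converge and stop circulating old values, the optimal time for followers at depth $D\ge k$ to adopt a new reference during a synchronous period is $(\Delta-F)^{D/k}$, up to factors polynomial in $D$ and $\Delta$. Convergence alone already forces half of this exponent.

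## I. Introduction

In resilient consensus, normally behaving agents must agree despite adversaries whom they cannot identify [1]. In the leader-follower version, they must agree on a reference known only to a set of leaders, some of which may be adversarial. A single value can be delivered exactly by the Certified Propagation Algorithm [2], [3], in which an agent accepts and repeats a value once $F+1$ in-neighbors have reported it.

A time-varying reference creates a second task, which is to get rid of the previous value. If every follower in a group has $F+1$ in-neighbors in that group, the group can certify an obsolete value forever. The Multi-Source Resilient Propagation Algorithm (MS-RPA) of Usevitch and Panagou [4] avoids this by restarting all followers simultaneously, with a period exceeding their number. Its authors name asynchronous communication over time-varying graphs as future work. A simultaneous restart is unavailable there. It is natural to ask whether followers can still forget an old reference when messages carry only a value, as in the MS-RPA, and how much must be added to the messages for them to respond quickly.

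Later work on resilient leader-follower consensus gives graph conditions for asymptotic convergence over time-varying graphs [5]–[7]. Certified propagation of one value in dynamic networks is treated in [8], and self-stabilizing Byzantine broadcast in [9]. Closest to our question are the freshness indices of [10] and the time-to-live counters with which the anonymous agents of [11] follow a changing signal. Both attach counters to messages in synchronous networks, and [11] has no misbehaving agents. Lower bounds for bounded headers are known for transmitting a sequence over one unreliable channel [12]–[14] and for delivering a message through memoryless relays [15], [16]. Those bounds do not cover our problem, where relays have unlimited memory and only the latest value matters. We know of no earlier trade-off between header size and response time for it.

We make the following contributions for the anonymous, deterministic, asynchronous model of Section III, with $k$ tags and a depth parameter $D\ge k$:

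- We introduce the Attenuated Resilient Propagation Algorithm (A-RPA). It converges exactly and forgets old values without a common clock, even when $k=1$ and the initial memories are arbitrary. In synchronous periods, followers of depth at most $D$ respond within $90D(\Delta-F)^{D/k+2}$ steps.
- We prove that every algorithm that forgets old values needs $(\Delta-F)^{D/k-3}/(k(k+1))$ steps, even with unlimited memory and a clean start. If only convergence is required, the same bound holds with $2k$ in place of $k$.

For fixed $F$ and $\Delta$, polynomial response time is therefore possible in this model exactly when $k=\Omega(D/\log D)$.

Section II fixes notation and Section III states the problem. Section IV proves both bounds, Section V gives examples, and Section VI concludes.

## II. Notation and Preliminaries

The nonnegative integers are denoted $\mathbb Z_+$. Time intervals consist of integers. Inequalities and minima of vectors are taken coordinatewise. Agents are the vertices of a finite simple digraph $\mathcal G=(\mathcal V,\mathcal E)$, partitioned into leaders $\mathcal L$ and followers $S_f$. Agents in a set $\mathcal A\subset\mathcal V$ are *misbehaving*, and the others are *normal*.

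### A. Resilient Consensus Preliminaries

**Definition 1** ([1]). The set $\mathcal A$ is *$F$-local* if no normal agent has more than $F$ in-neighbors in $\mathcal A$.

**Definition 2.** Let $H\subseteq\mathcal E$. Relative to $H$, leaders have *depth* $0$. A follower has depth at most $h+1$ if at least $2F+1$ edges of $H$ enter it from agents of depth at most $h$.

The digraph is *strongly $(2F+1)$-robust* with respect to $\mathcal L$ [17] exactly when all depths relative to $\mathcal E$ are finite; see [7, Lemma 1]. They are then at most $|S_f|$. If $\mathcal A$ is $F$-local, a normal follower of depth at most $h+1$ is entered by at least $F+1$ edges of $H$ from normal agents of depth at most $h$.

## III. Problem Formulation

Fix integers $F\ge0$, $\Delta\ge2F+2$ and $1\le k\le D$, and put
$$B=\Delta-F\ge2 .$$
We exclude $\Delta=2F+1$ because strong robustness then rules out cycles among followers.

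A *network* is a strongly $(2F+1)$-robust digraph of any size with in-degrees at most $\Delta$, together with an $F$-local set $\mathcal A$. Each agent has ports $1,\dots,\Delta$. Each in-neighbor is permanently attached to its own port, and unused ports are silent.

An *execution* proceeds in steps $t\in\mathbb Z_+$. The reference $f_r(t)$ is an arbitrary sequence in a set $Q$ with $\{0,1\}\subseteq Q\subseteq\mathbb R$. At each step an arbitrary set of normal agents is *active*. An active agent reads a finite set of messages from each port, updates its memory, and broadcasts a finite set of messages. An active leader also sees $f_r(t)$. No agent sees $t$.

A broadcast puts one copy of each of its messages on each outgoing edge. A copy may be read once, at any later step, or never. Ports attached to misbehaving agents deliver arbitrary messages.

The memory of follower $i$ includes a *target*, whose value after step $t$ is $z_i(t)$. The physical state $x_i$ is steered to the target by the input $z_i-x_i$, saturated at $u_M$ if inputs are bounded, as in [4]. Once the target stays at $c$, the state reaches $c$ in one activation, or in $\lceil|x_i-c|/u_M\rceil$ activations under saturation. We therefore study only targets.

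**Assumption 1.** An algorithm consists of one deterministic rule and initial memory for all leaders, and one for all followers. These may depend on $F,\Delta,D,k$, but not on the network, on identities, or on physical states. Memory is unlimited. A message is a pair $(c,j)\in Q\times\{1,\dots,k\}$ of a *value* and a *tag*. An agent broadcasts a value only if it has read that value or seen it as the reference.

The last condition prevents counters from being hidden in the digits of a real number. When $k=1$, messages are bare values.

**Definition 3.** An edge is *fair* if every message broadcast on it infinitely often is read from it infinitely often.

An interval $[t_1,t_2]$ is *synchronous* if all normal agents are active throughout it, and each copy read from a normal agent at a step $t\in(t_1,t_2]$ was broadcast at step $t-1$. An edge is *lossless* in this interval if all copies put on it during $[t_1,t_2)$ are read in the interval.

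Edges with a misbehaving endpoint count as both fair and lossless.

**Problem 1.** Find the least integer $T\ge1$ for which some algorithm has the following properties in every execution on every network.

1. *Convergence.* Suppose every normal agent is active infinitely often and $f_r$ is eventually equal to $c$. Then $z_i$ is eventually equal to $c$ for each normal follower $i$ of finite depth relative to the fair edges.
2. *Forgetting.* If $f_r(t)=c$ for only finitely many $t$, then normal agents broadcast the value $c$ only finitely often.
3. *Response time $T$.* Suppose $f_r=c$ on a synchronous interval $[t_1,t_2]$. Then $z_i=c$ on $[t_1+T,t_2]$ for each normal follower $i$ of depth at most $D$ relative to the lossless edges.

We denote this least value by $T^*$. Unlike [4], Problem 1 allows followers to switch at different times.

## IV. Main Results

A follower faces two difficulties. It does not know which in-neighbors are closer to the leaders, so it cannot tell news from an echo of its own broadcasts. Moreover, $F$ misbehaving in-neighbors can second each of the other $B$ in-neighbors in turn, so one wave of messages can be certified $B$ times. Algorithm 1 cancels this gain by charging slightly more than $B$ received copies for each copy relayed. Its parameters are
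$$d=\lceil D/k\rceil,\qquad \theta=B(1+1/d),\qquad N=d(\theta+3),\qquad W=3(N+3)B^d .$$
Note that $N+3=(d+1)(B+3)$ is an integer.

---

**Algorithm 1: A-RPA**

**Memory.** A follower keeps its target, a credit $q_p(\mu)\in[0,\theta+3]$ for each port $p$ and message $\mu$, a tally in $\mathbb Z_+$ for each value, and a log of its broadcasts in its previous $W$ activations. Initially the target, credits and tallies are zero and the log is empty.

**An active leader** broadcasts $(f_r(t),j)$ for $j=1,\dots,k$.

**An active follower** does the following.

1. For each $\mu$ read on port $p$, set $q_p(\mu)\leftarrow\min\{q_p(\mu)+1,\theta+3\}$.
2. *Relay.* For each $\mu$ with $q_p(\mu)\ge\theta$ on at least $F+1$ ports, broadcast $\mu$ and subtract $\theta$ from each of those credits.
3. *Renew.* For each $(c,j)$ with $j<k$ that occurs more than $N$ times in the log, broadcast $(c,j+1)$.
4. *Adopt.* For each message just broadcast, add one to the tally of its value. If some tally exceeds $kN$, make the least such value the target and set all tallies to zero.

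A message called for by both steps 2 and 3 is broadcast once.

---

**Remark 1.** The threshold $F+1$ comes from certified propagation [2], [3]. Forwarding heartbeats less often with increasing distance was used in [18] to bound message size, and draining spurious tokens from a cycle is familiar from self-stabilizing rings [19]. Here the attenuation is matched to the adversary's gain $B$, and each new tag restores the full rate for another $d$ levels of depth.

The first lemma shows that relaying alone cannot keep a message alive.

**Lemma 1.** Fix a message $\mu$, an interval $[s,t]$ and $J\ge0$. Suppose that on each edge from a normal agent $u$ to a normal follower, the number of copies of $\mu$ read during $(s,t]$ is at most $J$ plus the number of times $u$ relays $\mu$ during $[s,t]$. Then each normal follower relays $\mu$ at most $N+dJ$ times during $[s,t]$.

*Proof.* Take a normal follower with the largest number $M$ of such relays, and let $f\le F$ be its number of misbehaving in-neighbors. Each relay subtracts $\theta$ on at least $F+1-f$ of its other $\Delta-f$ ports. Each of these ports has credit at most $\theta+3$ after any reading at step $s$, and gains at most $M+J$ afterwards. Hence
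$$M\theta(F+1-f)\le(\Delta-f)(\theta+3+M+J).$$
Since $\Delta-f=B+(F-f)\le B(F+1-f)$, we get $M(\theta-B)\le B(\theta+3+J)$. The claim follows from $\theta-B=B/d$. ∎

The next lemma bounds the slowdown of a current value. Within a synchronous interval $[t_1,t_2]$, say that an agent broadcasts $\mu$ at *pace $g$ from $s$* if it does so at least $(b-a)/g-2$ times during $(a,b]$ whenever $s\le a\le b\le t_2$.

**Lemma 2.** Let $g\ge1$ and $s\ge t_1$. Suppose a normal follower $i$ has lossless edges from $F+1$ normal agents that broadcast $\mu$ at pace $g$ from $s$. Then $i$ broadcasts $\mu$ at pace $\theta g$ from $s+1$.

*Proof.* Let $r(I)$ count the relays of $\mu$ by $i$ during $I$. Fix $a\ge s+1$. We prove
$$r((a,b])\ge\frac{b-a}{\theta g}-2 \tag{1}$$
by induction on $b$. The case $b=a$ is trivial. If $i$ relays $\mu$ at step $b$, then (1) follows from the case $b-1$.

Otherwise one of the $F+1$ given ports has credit below $\theta$ at step $b$. For every $a'\in[a,b]$, this port delivers at least $(b-a')/g-2$ copies during $(a',b]$. If its credit never attains the cap $\theta+3$ during $(a,b]$, then
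$$\theta>(b-a)/g-2-\theta\, r((a,b]),$$
which gives (1) because $\theta\ge2$. If it does, let $a'$ be the last step at which this happens. Then
$$\theta>\theta+3+(b-a')/g-2-\theta\, r([a',b]),$$
so $r([a',b])>(b-a'+1)/(\theta g)$. Adding (1) for the interval $(a,a'-1]$ completes the induction. ∎

**Theorem 1.** The A-RPA satisfies convergence and forgetting, and has response time
$$T=12k(d+1)(B+3)B^d\le 90\,D\,B^{D/k+2}.$$
This remains true from arbitrary initial memories with finitely many nonzero entries, and with finitely many arbitrary copies initially in transit.

*Proof.* **Forgetting.** Suppose $f_r(t)=c$ only finitely often. We show by induction on $j$ that normal agents broadcast $(c,j)$ finitely often. Leaders do so finitely often. Renewals never produce $(c,1)$. For $j>1$ they produce $(c,j)$ finitely often, because each of the finitely many log entries $(c,j-1)$ lasts at most $W$ activations. Lemma 1 therefore applies on $[0,t]$ with $J$ independent of $t$, and bounds the relays as well.

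**Convergence.** Let $f_r$ eventually equal $c^*$. Only finitely many values occur in the reference, the initial memories, or the copies initially in transit. No normal agent broadcasts any other value. Indeed, the first such broadcast would be a relay, which needs positive credit on a port not attached to $\mathcal A$. By forgetting, normal agents broadcast only finitely many messages with values other than $c^*$.

By induction on depth relative to the fair edges, every normal agent of finite depth broadcasts $(c^*,1)$ infinitely often. For if a follower stopped relaying it, its credits on $F+1$ ports would rise to $\theta$ and force another relay. Such a follower therefore adopts infinitely often, and all but finitely many of its adoptions select $c^*$.

**Response time.** Shift time so that the synchronous interval is $[0,t_2]$, and let $f_r=c^*$ on it. All steps below lie in this interval, and depths refer to its lossless edges. We have $\theta^d\le3B^d$, so $W\ge(N+3)\theta^d$. Pace $\theta^d$ thus gives more than $N$ broadcasts in $W$ steps, and more than $kN$ in $kW$ steps.

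Put $s_j=(j-1)(W+d+1)$. We claim that for $j=1,\dots,k$, at every step $t\ge s_j$:

- (i) each normal agent of depth at most $(j-1)d$ broadcasts $(c^*,j)$;
- (ii) normal agents broadcast messages $(c,j)$ with $c\ne c^*$ only as relays.

Both statements hold for $j=1$. Suppose they hold for $j$. Applying Lemma 2 $d$ times, and Lemma 1 with $J=0$, gives:

- (iii) each normal agent of depth at most $jd$ broadcasts $(c^*,j)$ at pace $\theta^d$ from $s_j+d$;
- (iv) each normal follower broadcasts each $(c,j)$ with $c\ne c^*$ at most $N$ times during $[s_j,t_2]$.

If $j<k$ and $t\ge s_{j+1}$, the log at step $t$ covers $W$ consecutive steps later than $s_j+d$. So (iii) gives (i) for $j+1$, and (iv) gives (ii) for $j+1$. This proves (i)–(iv) for all $j\le k$.

Let $i$ be a normal follower of depth at most $D\le kd$, and put $s=s_k+d$. By (iii), it adopts at least once in each of $(s,s+kW]$ and $(s+kW,s+2kW]$. After the first of these adoptions, (iv) keeps the tally of every $c\ne c^*$ at most $kN$. All later adoptions therefore select $c^*$, and $z_i=c^*$ from step $s+2kW\le4kW=T$ onward.

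The stated inequality follows from $k(d+1)\le3D$, $B+3\le5B/2$ and $d\le D/k+1$. ∎

**Remark 2.** Convergence and forgetting hold at all depths, whatever $D$ is. If $Q$ is finite, the choice $D=k=1$ gives one finite automaton, exchanging bare values, that has both properties on networks of every size.

The second theorem shows that the exponential cost cannot be avoided.

**Theorem 2.** Consider any algorithm satisfying Assumption 1 that has response time $T$. Then
$$T\ge\frac{B^{D/m-3}}{m(m+1)}$$
holds (a) with $m=k$ if the algorithm satisfies forgetting, and (b) with $m=2k$ if it satisfies convergence.

The proof uses a ring of followers as an amplifier. The adversary hoards the amplified messages and reassembles them into traffic that appears to come from near the leaders. Hoarding and replaying packets is the technique of the single-channel bounds in [12], [13]. Here the followers must also replenish the hoard forever.

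Fix the algorithm, a value $c\in\{0,1\}$, and $\mathcal M=\{0,1\}\times\{1,\dots,k\}$. A *stream* is a sequence $\sigma=(\sigma_1,\dots,\sigma_T)$ of subsets of $\mathcal M$. To *expose* a follower to $\sigma$ on a set $P$ of ports is to activate it $T+1$ times as follows. In the first activation it reads nothing. In activation $s+1$ it reads $\sigma_s$ on every port of $P$ and nothing elsewhere. Its *response* is the sequence of its broadcasts in the first $T$ of these activations.

**Definition 4.** Let $y\in\mathbb Z_+^{\mathcal M}$. The pair $(y,\sigma)$ is *$h$-attainable* if some execution on some network has a synchronous interval $[t,t+T]$, on which $f_r=c$, and a normal agent that

- has depth at most $h$ relative to the lossless edges,
- has broadcast each $\mu\in\mathcal M$ at least $y(\mu)$ times before step $t$, and
- broadcasts $\sigma$ at steps $t,\dots,t+T-1$.

Attainability is preserved when $y$ is decreased or $h$ is increased. The vector $y$ matters because a follower remembers everything a port has delivered.

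**Lemma 3.** Let $v$ be a normal follower with $\Delta$ in-neighbors that has so far read only messages in $\mathcal M$. Let $y_p$ count the messages it has read on port $p$, and let $y$ count its broadcasts. Suppose $P$ is a set of $F+1$ ports and $(y_p,\sigma)$ is $h$-attainable for all $p\in P$. If $v$ is now exposed to $\sigma$ on $P$, with response $\sigma'$, then $(y,\sigma')$ is $(h+1)$-attainable. If $h<D$, the exposure leaves $v$ with target $c$.

*Proof.* Choose a set $P'$ of $F$ ports outside $P$ that includes every port outside $P$ attached to a misbehaving agent. Form a new network from a new follower $v'$ and disjoint components, one for each port $p$:

- For $p\in P$, take a network witnessing that $(y_p,\sigma)$ is $h$-attainable, and attach the witnessing agent to port $p$ of $v'$.
- For $p\in P'$, attach a single misbehaving leader.
- For any other $p$, take a copy of the network of $v$, and attach the copy of the normal in-neighbor that $v$ has on port $p$.

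This digraph is strongly $(2F+1)$-robust, its in-degrees are at most $\Delta$, and its misbehaving set is $F$-local.

Run the components one after another, each with its own reference sequence and with all other agents inactive. Stop each witness just before its synchronous interval, and stop each copy at the present point of the execution of $v$. Since agents do not see $t$, they behave as in the original executions. The edge into each port $p\notin P'$ of $v'$ now holds at least $y_p$. We can therefore give $v'$ exactly the sequence of inputs that $v$ has had.

Finally, run all the witnessing intervals simultaneously with $f_r=c$. The normal agents in the copies are active and read nothing, and $v'$ undergoes the exposure. This interval is synchronous, and the edges into $P$ are lossless. Together with the $F$ leaders on $P'$, they give $v'$ depth at most $h+1$. Thus $v'$ witnesses the first claim. The second follows from the response time property, since $v$ and $v'$ end with the same memory. ∎

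The next lemma shows that the counts matter only up to a fixed threshold.

**Lemma 4.** There is an integer $K$ with the following property for all $h\le D$ and all streams $\sigma$. If $(y,\sigma)$ is $h$-attainable and $\min\{y',K\}\le y$, then $(y',\sigma)$ is $h$-attainable.

*Proof.* By Dickson's lemma [20], every subset of $\mathbb Z_+^{\mathcal M}$ has finitely many minimal elements. Apply it to the set of unattainable vectors for each of the finitely many pairs $(h,\sigma)$, and let $K$ bound all coordinates of these minimal elements. An unattainable $y'$ dominates a minimal unattainable vector $e$. Then $e\le\min\{y',K\}\le y$, so $y$ is unattainable too. ∎

The last lemma gives the adversary's rule for spending its hoard.

**Lemma 5.** Consider streams over $m$ messages, and let $R>m(m+1)T$. A process keeps a *stock* of copies of messages and a list of streams with *levels* in $\{0,\dots,m\}$. Both are initially empty.

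- A listed stream of level $\ell$ is *affordable* if the stock holds at least $(\ell+1)T$ copies of every message occurring in it.
- A *delivery* of level $\ell$ lists $R$ streams, not necessarily distinct, at level $\ell$. It adds to the stock at least $n-1$ copies of each message that occurs in $n\ge1$ of them.
- A *stage* selects an affordable stream of least level $\ell$ and removes at most $T$ copies of each message occurring in it. If $\ell<m$, the stage ends with a delivery of level $\ell+1$.

The process begins with a delivery of level $0$ and continues in stages. Streams stay listed, and extra copies may be added at any time. Then, whatever is delivered, the process never stops for lack of an affordable stream.

*Proof.* Every delivery contains a stream that is affordable immediately afterwards. Indeed, the messages occurring in at most $(m+1)T$ delivered streams together occur in at most $m(m+1)T<R$ of them. Every message of any remaining stream has at least $(m+1)T$ copies in stock.

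Suppose the process stops. For $0\le\ell\le m$, let $n_\ell$ be the last stage of level at most $\ell$. It exists because the first stage has level $0$. Its level is exactly $\ell$, since a lower level would yield an affordable stream of level at most $\ell$, and hence another such stage.

The stream selected at stage $n_\ell$ is not affordable at the end. It therefore contains a message $\mu_\ell$ whose final stock is below $(\ell+1)T$. At least $\ell T$ copies of $\mu_\ell$ remained after stage $n_\ell$. Any later stage that removes copies of $\mu_\ell$ has a higher level and leaves at least $(\ell+1)T$. So the final stock of $\mu_\ell$ lies in $[\ell T,(\ell+1)T)$.

The messages $\mu_0,\dots,\mu_m$ are therefore distinct, although only $m$ messages exist. ∎

*Proof of Theorem 2.* Put $\lambda=\lfloor(D-2)/m\rfloor\ge D/m-2$ and $R=B^{\lambda-1}$. It suffices to derive a contradiction from $R>m(m+1)T$. This inequality implies $\lambda\ge2$.

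**Choice of $c$.** Let $\varnothing$ be the silent stream. Suppose $(0,\varnothing)$ were $(D-1)$-attainable for both $c=0$ and $c=1$. By Lemma 3, a follower exposed to silence from its initial memory would then have both targets. Fix $c$ for which the pair is not $(D-1)$-attainable, and take $K$ from Lemma 4.

**The network.** Take layers $U_1,\dots,U_\lambda$ of $B$ normal followers each, and write $U_0=U_\lambda$. Leaders have no in-neighbors.

- Ports $1,\dots,F$ of every follower are attached to $F$ misbehaving leaders.
- For $i\ge2$, ports $F+1,\dots,\Delta$ of each member of $U_i$ are attached to the members of $U_{i-1}$.
- In $U_1$, port $F+1$ is attached to one member of $U_\lambda$. The remaining ports are attached to $B-1\ge F+1$ normal leaders.

Layer $U_i$ has depth at most $i$ for $1\le i\le\lambda$, so this is a network. The members of a layer will always be activated together with identical inputs, and so will the normal leaders. Each of these groups thus behaves as one agent.

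For a port $p$ of $U_i$ attached to $U_{i-1}$, to *play* $\sigma$ on $p$ means to expose $U_i$ to $\sigma$ on $\{1,\dots,F,p\}$. Port $p$ delivers copies in transit, and the misbehaving leaders echo them. Outside plays, the misbehaving leaders are silent.

**The execution.** The execution consists of *attempts*, each running the process of Lemma 5 afresh. The stock consists of the copies broadcast by $U_1$ in the current attempt that are still unread on an edge from $U_1$ to $U_2$. Between stages, it is the same on all these edges.

An attempt begins with $f_r=c$ and repeats the following $R$ times. Activate the normal leaders $T$ times, and then expose $U_1$ to the stream they broadcast, on $F+1$ ports attached to them. The responses form the delivery of level $0$. Now set $f_r=1-c$. A stage that selects $\sigma$ proceeds as follows.

1. Using the stock, play $\sigma$ to $U_2$ once on each of the ports $F+1,\dots,\Delta$. For $i=3,\dots,\lambda$, play each response just obtained from $U_{i-1}$ to $U_i$, once on each of these ports. This yields $R$ responses of $U_\lambda$. Play each of them to $U_1$ on port $F+1$. The $R$ responses of $U_1$ form the delivery, if one is due.
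2. In case (b) only, activate the normal leaders once. Then activate $U_3,\dots,U_\lambda,U_1$ in turn, until each has read all copies in transit from its normal in-neighbors. Finally, let $U_2$ read, on each of the ports $F+1,\dots,\Delta$, one copy of every message broadcast by $U_1$ in this stage.

No copy is read twice, and the stock changes as Lemma 5 requires. In case (a), normal leaders are active only while $f_r=c$, so all messages have value $c$. In case (b), all messages lie in $\mathcal M$. In both cases at most $m$ messages occur, so the next stage is always available.

Call a broadcast of $\mu$ by a follower *early* if that follower has broadcast $\mu$ fewer than $K$ times before in the whole execution. Immediately after an early broadcast, abandon the attempt and begin another. There are finitely many early broadcasts, so some *final attempt* lasts forever. In particular, $f_r$ is eventually equal to $1-c$.

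**Attainability in the final attempt.** Let $w_i$ count the broadcasts of a member of $U_i$ before the final attempt. Let $p$ be a port of $U_i$ attached to $U_{i-1}$ or to a misbehaving leader. We claim that at all times the messages read on it satisfy
$$\min\{y_p,K\}\le w_{i-1}. \tag{2}$$

Only messages $\mu$ with $w_{i-1}(\mu)<K$ need checking. For such $\mu$, every broadcast by $U_{i-1}$ was early, and none occurs in the final attempt. A port attached to $U_{i-1}$ therefore delivers at most $w_{i-1}(\mu)$ copies. A stream is played only within the attempt that produced it, so no played stream contains an early broadcast. The misbehaving leaders thus never send $\mu$ to $U_i$. This proves (2).

Call a response $\sigma$ of $U_i$ *$h$-good* if $(w_i,\sigma)$ is $h$-attainable. By (2) and Lemmas 3 and 4, the following holds in the final attempt for $h<D$: playing an $h$-good response of $U_{i-1}$ to $U_i$ yields an $(h+1)$-good response and leaves $U_i$ with target $c$.

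Each stream of the leaders at the start of the attempt, paired with their earlier broadcast counts, is $0$-attainable. A witness is the execution up to the beginning of that stream, continued by a synchronous interval with $f_r=c$. The leaders have no in-neighbors, so they broadcast the same stream there. By Lemma 3, the streams of level $0$ are $1$-good.

By induction, the streams of level $\ell\le m$ are $(1+\ell\lambda)$-good, since $1+m\lambda\le D-1$. Every stage of the final attempt therefore selects a $(D-1)$-good stream, and gives $U_2$ the target $c$ at some step.

**The contradiction.** In case (a), no selected stream is silent, by the choice of $c$. Every stage thus consumes a copy broadcast by $U_1$. So $U_1$ broadcasts the value $c$ infinitely often, which contradicts forgetting.

In case (b), every normal agent is active infinitely often, and step 2 makes every edge fair. Yet $U_2$ has target $c$ infinitely often while $f_r$ is eventually $1-c$. This contradicts convergence. ∎

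Together, the two theorems solve Problem 1 up to polynomial factors.

**Corollary 1.** Under Assumption 1, for $\Delta\ge2F+2$ and $1\le k\le D$,
$$\frac{(\Delta-F)^{D/k-3}}{k(k+1)}\le T^*\le 90\,D\,(\Delta-F)^{D/k+2}.$$
For fixed $F$ and $\Delta$, a convergent algorithm with response time polynomial in $D$ exists if and only if $k=\Omega(D/\log D)$, whether or not forgetting is required.

*Proof.* The displayed bounds are Theorems 2(a) and 1. If $D/k=O(\log D)$, the upper bound is polynomial. Conversely, Theorem 2(b) gives $B^{D/(2k)-3}\le6D^2T$, so a polynomial $T$ forces $D/k=O(\log D)$. ∎

## V. Examples

The following examples are calculations, not simulations.

The circulant graph used in [4] has 14 agents, each adjacent to the five nearest on either side, with five consecutive leaders and $F=2$. Every follower has at least five follower neighbors. Suppose no agent misbehaves, and followers simply repeat each value received three times, with no reset. Once all followers are broadcasting a value, they broadcast it forever, whatever the leaders do. With $\Delta=10$ and $D=k=1$, the A-RPA instead relays a value once it has 16 credits on each of three ports. It adopts a value after broadcasting it 20 times since its last adoption. By Theorem 1, this rule converges and forgets.

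For a deeper network, take $F=1$, $\Delta=4$ and $D=100$. The two theorems give:

| Tags $k$ | Bound on $T^*$ |
|---|---|
| 1 | $T^*>10^{45}$ |
| 4 | $T^*>10^{9}$ |
| 32 | $T^*\le 933{,}120$ |
| 100 | $T^*\le 43{,}200$ |

The polynomial factors in the upper bound have not been optimized.

## VI. Conclusion

The common reset of the MS-RPA can be replaced by attenuation of relayed messages. For deterministic anonymous agents with $k$ tags on lossy, reordering links, the response time is then $(\Delta-F)^{D/k}$ up to polynomial factors, and no algorithm in this model that forgets old values achieves a smaller exponent.

If only convergence is required, a factor of two in the exponent remains open. The lower bound also does not cover permanently synchronous networks, order-preserving links, randomization, identifiers, or knowledge of the network size.

## References

[1] H. J. LeBlanc, H. Zhang, X. Koutsoukos, and S. Sundaram, "Resilient asymptotic consensus in robust networks," *IEEE J. Sel. Areas Commun.*, 2013.

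[2] C.-Y. Koo, "Broadcast in radio networks tolerating Byzantine adversarial behavior," *PODC*, 2004.

[3] A. Pelc and D. Peleg, "Broadcasting with locally bounded Byzantine faults," *Inf. Process. Lett.*, 2005.

[4] J. Usevitch and D. Panagou, "Resilient leader-follower consensus with time-varying leaders in discrete-time systems," arXiv:1906.08254, 2019.

[5] J. Usevitch and D. Panagou, "Resilient leader-follower consensus to arbitrary reference values in time-varying graphs," *IEEE Trans. Autom. Control*, 2020.

[6] L. Yuan and H. Ishii, "Reaching resilient leader-follower consensus in time-varying networks via multi-hop relays," arXiv:2411.09954, 2024.

[7] H. Lee and D. Panagou, "Partial resilient leader-follower consensus in time-varying graphs," arXiv:2510.01144, 2025.

[8] S. Bonomi, G. Farina, and S. Tixeuil, "Reliable broadcast in dynamic networks with locally bounded Byzantine failures," arXiv:1811.01770, 2018.

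[9] A. Maurer and S. Tixeuil, "Self-stabilizing Byzantine broadcast," *SRDS*, 2014.

[10] A. Mitra, J. A. Richards, S. Bagchi, and S. Sundaram, "Distributed state estimation over time-varying graphs: Exploiting the age-of-information," arXiv:2001.07006, 2020.

[11] G. Parzych and J. J. Daymude, "Adaptive self-organization in anonymous dynamic networks," arXiv:2604.26931, 2026.

[12] N. Lynch, Y. Mansour, and A. Fekete, "The data link layer: Two impossibility results," MIT/LCS/TM-355, 1988.

[13] Y. Mansour and B. Schieber, "The intractability of bounded protocols for on-line sequence transmission over non-FIFO channels," *J. ACM*, 1992.

[14] E. D. Tempero and R. E. Ladner, "Recoverable sequence transmission protocols," *J. ACM*, 1995.

[15] M. Adler and F. Fich, "The complexity of end-to-end communication in memoryless networks," *PODC*, 1999.

[16] M. Adler, F. Fich, L. A. Goldberg, and M. Paterson, "Tight size bounds for packet headers in narrow meshes," *ICALP*, 2000.

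[17] A. Mitra and S. Sundaram, "Secure distributed observers for a class of linear time invariant systems in the presence of Byzantine adversaries," *IEEE CDC*, 2016.

[18] M. Hutle, "An efficient failure detector for sparsely connected networks," *Parallel and Distributed Computing and Networks*, 2004.

[19] M. G. Gouda and F. F. Haddix, "The stabilizing token ring in three bits," *J. Parallel Distrib. Comput.*, 1996.

[20] L. E. Dickson, "Finiteness of the odd perfect and primitive abundant numbers with $n$ distinct prime factors," *Amer. J. Math.*, 1913.
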